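# Sharp rates for Halpern-anchored extragradient-type methods: Armijo backtracking prevents acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the smallest residual among the first $N$ iterates of the Halpern-anchored projection method of Vuong and Shehu for uniformly continuous pseudomonotone variational inequalities. For the usual power-law anchoring weights, we determine its worst-case order for every concave modulus of continuity that is steep enough at zero, given a bound on the operator at a solution. For $\nu$-Hölder operators and weights $1/(n+1)$, the order is $N^{-\nu(1+\nu)/(2(1+2\nu-\nu^2))}$. The corresponding order for the anchored extragradient method with Armijo steps is $N^{-\nu/2}$. No nonincreasing weights, even adaptively chosen ones, improve either order. The lower bounds come from monotone problems in $\mathbb R^5$ and $\mathbb R^3$, on which a linesearch restarted at every iteration resonates with a rotation. In contrast, the anchored extragradient method with a tuned constant step and weight attains $O((\log N/N)^\nu)$ on monotone problems.

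**Keywords** Variational inequality · Pseudomonotone operator · Halpern iteration · Armijo linesearch · Modulus of continuity · Lower bound

## 1 Introduction

Linesearch versions of the extragradient method [13] solve variational inequalities without a Lipschitz constant. One may search along the projection arc [11, 16], at the cost of one projection per trial. One may also search along a feasible segment [10, 21], where the trials need no further projections. Vuong and Shehu [23] combined the second search, in the form due to Solodov and Svaiter [21], with Halpern's anchoring [7]. They proved strong convergence for pseudomonotone operators that are uniformly continuous and sequentially weakly continuous on bounded sets. We ask how far their analysis can be sharpened quantitatively.

The basic estimate of [23], Lemma 4.1, decreases the squared distance to a solution by a multiple of the *fourth* power of the residual. For Lipschitz operators and weights $\alpha_n=1/(n+1)$, it yields a residual of order $N^{-1/4}$. Sublinear estimates for related unanchored methods under error bounds appear in [8, 20], and a stochastic hyperplane method for Hölder operators is studied in [9]. For the unanchored extragradient method, Dang and Lan [4] proved the rate $O(N^{-\nu/2})$ for $\nu$-Hölder operators. See [19] for recent backtracking versions.

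There is reason to hope for more from an anchored method. For monotone Lipschitz problems, anchoring can accelerate the residual from $N^{-1/2}$ to $N^{-1}$ [2, 24], and specially designed accelerated schemes can estimate the Lipschitz constant as they run [5, 15]. We show that acceleration fails for the classical Armijo rules, which restart from a fixed trial step at each iteration. To our knowledge, no such obstruction was known.

Let $\omega$ be the modulus of continuity, let $R$ bound the initial distance to a solution, and put $a_N=\alpha_N+1/N$. The weights are nonincreasing throughout. Our contributions are as follows.

- For the method of [23], we bound the best residual by $O(\widehat\omega(R\sqrt{a_{\lceil N/2\rceil}}))$, where $\widehat\omega$ is an explicit transform of $\omega$.
- We construct monotone problems in $\mathbb R^5$ on which all of the first $N$ residuals are at least a constant times $\widehat\omega(R\sqrt{a_N})$. For a given accuracy, one problem defeats all nonincreasing weights simultaneously.
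- For the anchored extragradient method with the arc search, we prove the same two bounds with $\omega$ in place of $\widehat\omega$. The example lies in $\mathbb R^3$ and also applies to the subgradient extragradient and Tseng versions.

These statements hold for large $N$ when $\alpha_n\to0$. If $\omega$ has finite slope at zero, that slope must be sufficiently large. Corollary 5.7 gives the precise conditions. For $\omega(t)=Lt^\nu$, and $\alpha_n=1/(n+1)$ in the first three rows, the orders are:

| | general $\nu$ | $\nu=1$ | $\nu=1/2$ |
|---|---|---|---|
| Upper bound from [23, Lemma 4.1] | $N^{-\nu/(2+2\nu)}$ | $N^{-1/4}$ | $N^{-1/6}$ |
| Method of [23], exact | $N^{-\frac{\nu(1+\nu)}{2(1+2\nu-\nu^2)}}$ | $L^{3/2}RN^{-1/2}$ | $N^{-3/14}$ |
| Anchored arc search, exact | $N^{-\nu/2}$ | $LRN^{-1/2}$ | $N^{-1/4}$ |
| Tuned constant step and weight, monotone case, upper bound | $(\log N/N)^\nu$ | $\log N/N$ | $(\log N/N)^{1/2}$ |

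Section 2 collects preliminaries and Section 3 states the methods. Section 4 proves the upper bounds, Section 5 constructs the examples, and Section 6 discusses the scope of the results.

## 2 Definitions and preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$, and let $A:C\to H$. The problem VI$(A,C)$ asks for $x^*\in C$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$. Write
$$r_\lambda(x)=x-P_C(x-\lambda Ax),\qquad r=r_1 .$$
The solutions are the zeros of $r$.

**Definition 2.1** A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. The mapping $A$

(a) is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;

(b) is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in C$;

(c) *has modulus $\omega$* if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in C$.

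Every uniformly continuous mapping on a convex set has a modulus. By concavity, $\omega(t)/t$ is nonincreasing and
$$\omega(t_0)\min\{1,t/t_0\}\le\omega(t)\le\omega(t_0)\max\{1,t/t_0\}.\tag{1}$$

**Definition 2.2** For $\varepsilon>0$, define $\delta=\delta(\varepsilon)$, $\rho=\rho(\varepsilon)$ and $s=s(\varepsilon)$ by
$$\omega(\delta)=\varepsilon,\qquad \rho\,\omega(\rho)=\varepsilon^2,\qquad s=\delta\rho/\varepsilon .$$

**Lemma 2.3** *The function $s$ is an increasing bijection of $(0,\infty)$. Its inverse $\widehat\omega$ satisfies $\widehat\omega(kt)\le k\widehat\omega(t)$ for $k\ge1$. If $\varepsilon\le\omega(\varepsilon)$, then*
$$\delta\le\rho\le\varepsilon,\qquad \delta/\varepsilon\le\rho^2/\varepsilon^2\le\varepsilon/\omega(\varepsilon).\tag{2}$$

*Proof* By (1), $\delta(k\varepsilon)\ge k\delta(\varepsilon)$ and $\rho(k\varepsilon)\ge k\rho(\varepsilon)$, so $s(k\varepsilon)\ge ks(\varepsilon)$. Together with continuity, this proves the first two claims. If $\varepsilon\le\omega(\varepsilon)$, then $\delta\le\varepsilon$ and $\delta\omega(\delta)\le\varepsilon^2\le\varepsilon\omega(\varepsilon)$. Hence $\delta\le\rho\le\varepsilon$. Evaluating $t/\omega(t)$ at these three points gives the rest. □

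For $\omega(t)=Lt^\nu$ with $0<\nu\le1$, we get
$$\widehat\omega(t)=\big(L^{1+2\nu}\,t^{\nu(1+\nu)}\big)^{1/(1+2\nu-\nu^2)}.\tag{3}$$

We use three standard facts about projections. First, the variational characterization of $P_C(x-Ax)$ gives
$$\langle Ax,x-w\rangle\le\langle Ax,r(x)\rangle-\|r(x)\|^2+\langle r(x),x-w\rangle\qquad(x,w\in C).\tag{4}$$
In particular, $\langle Ax,r(x)\rangle\ge\|r(x)\|^2$. Second, $\|r_\lambda(x)\|/\lambda$ is nonincreasing in $\lambda>0$ for $x\in C$ [6]. Third, if $y=P_C(x-\lambda Ax)$, $w=P_C(x-\lambda Ay)$ and $z\in C$, the characterizations of these two projections give
$$\|w-z\|^2\le\|x-z\|^2-\|x-y\|^2-\|y-w\|^2+2\lambda\langle Ax-Ay,w-y\rangle-2\lambda\langle Ay,y-z\rangle.\tag{5}$$

## 3 Approximation methods

**Assumption 3.1** The mapping $A$ is pseudomonotone with modulus $\omega$ on $C$, and $x_1\in C$. There is a solution $x^*$ with $\|x_1-x^*\|\le R$ and $\|Ax^*\|\le M$.

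**Assumption 3.2** The sequence $\{\alpha_n\}\subset[0,1]$ is nonincreasing. We write $a_n=\alpha_n+1/n$.

Fix $\sigma,\gamma\in(0,1)$. The first method is that of [23]. We omit its stopping test, which does not affect the smallest residual.

**Algorithm 3.3** (Segment search)

- **Step 1:** Let $\eta_n$ be the largest element of $\{1,\gamma,\gamma^2,\dots\}$ for which $y_n=x_n-\eta_nr(x_n)$ satisfies
$$\langle Ay_n,r(x_n)\rangle\ge\tfrac\sigma2\|r(x_n)\|^2.\tag{6}$$
- **Step 2:** Put $C_n=\{x\in C:\langle Ay_n,x-y_n\rangle\le0\}$ and $w_n=P_{C_n}x_n$.
- **Step 3:** Put $x_{n+1}=\alpha_nx_1+(1-\alpha_n)w_n$.

The second method adds the same anchor to [23, Algorithm 2.3].

**Algorithm 3.4** (Arc search)

- **Step 1:** Let $\lambda_n$ be the largest element of $\{1,\gamma,\gamma^2,\dots\}$ for which $y_n=P_C(x_n-\lambda_nAx_n)$ satisfies
$$\lambda_n\|Ax_n-Ay_n\|\le\sigma\|x_n-y_n\|.\tag{7}$$
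- **Step 2:** Put $w_n=P_C(x_n-\lambda_nAy_n)$.
- **Step 3:** Put $x_{n+1}=\alpha_nx_1+(1-\alpha_n)w_n$.

Both searches terminate. For (6), this follows from continuity and (4). If (7) fails at $\lambda\le1$, then $r(x_n)\ne0$ and
$$\omega(\|r_\lambda(x_n)\|)>\sigma\|r_\lambda(x_n)\|/\lambda\ge\sigma\|r(x_n)\|,\tag{8}$$
which is impossible for small $\lambda$.

**Lemma 3.5** *Let Assumption 3.1 hold. Put $d_n=\|x_n-w_n\|$ for Algorithm 3.3 and $d_n=\sqrt{1-\sigma^2}\,\|x_n-y_n\|$ for Algorithm 3.4. Then $x_n$ and $w_n$ lie within distance $R$ of $x^*$. For every finite interval $I$ of indices,*
$$\sum_{n\in I}d_n^2\le R^2(1+S_I),\qquad S_I:=\sum_{n\in I}\alpha_n.\tag{9}$$

*Proof* Pseudomonotonicity gives $\langle Ay_n,y_n-x^*\rangle\ge0$. It follows that
$$\|w_n-x^*\|^2\le\|x_n-x^*\|^2-d_n^2.$$
For Algorithm 3.3 this holds because $x^*\in C_n$, and for Algorithm 3.4 it follows from (5) and (7). The first claim follows by induction. By convexity,
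$$\|x_{n+1}-x^*\|^2\le\alpha_nR^2+\|x_n-x^*\|^2-d_n^2.$$
Summation gives (9). □

## 4 Convergence analysis

In this section Assumption 3.1 holds and $0<\varepsilon\le\min\{R,\omega(\varepsilon)\}$. Put $\bar M=M+\omega(R)$, so that $\|Ax_n\|\le\bar M$.

A step of Algorithm 3.3 can be very short. We show that a run of short steps reduces the local gap
$$\Gamma(x)=\varepsilon^2+\sup\{\langle Ax,x-w\rangle:\ w\in C,\ \|w-x\|\le\rho\}.$$
Gaps restricted to balls appear in [1, 17]. Here the choice of the radius $\rho$ is what makes the estimate sharp. Note that $\varepsilon^2\le\Gamma(x_n)\le\varepsilon^2+\bar M\rho$.

**Lemma 4.1** *In Algorithm 3.3, put $h_n=\langle Ay_n,x_n-y_n\rangle$ and $\tau_n=\|x_n-y_n\|$. Then*
$$\langle Ay_n,x_n-w_n\rangle\ge h_n\ge\tfrac\sigma2\tau_n^2 .$$
*If $\|r(x_n)\|\ge2\varepsilon$, then also $h_n\ge q\,\Gamma(x_n)$, where $q=\sigma\gamma\delta/(4\varepsilon)$.*

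*Proof* Write $r=\|r(x_n)\|$ and $G=\langle Ax_n,r(x_n)\rangle\ge r^2$. By (6), $h_n\ge\frac\sigma2\tau_nr$. Since $\tau_n\le r$ and $w_n\in C_n$, the first claim follows.

Let $r\ge2\varepsilon$. By (4) and $\rho\le\varepsilon$, we have $\Gamma(x_n)\le\varepsilon^2+G-r^2+r\rho\le G$. So it suffices to prove $h_n\ge qG$.

If $\eta_n=1$, then (1) gives
$$G\le h_n+r\omega(r)\le h_n+\frac\varepsilon\delta r^2\le\frac{3\varepsilon}{\sigma\delta}h_n.$$
If $\eta_n<1$, the trial point at distance $t=\tau_n/\gamma$ from $x_n$ was rejected, so $G-r\omega(t)<\sigma r^2/2\le G/2$. Thus $\omega(t)>G/(2r)\ge\varepsilon$. Hence $t>\delta$, and (1) gives $t\ge\delta\omega(t)/\varepsilon\ge\delta G/(2\varepsilon r)$. Therefore $h_n\ge\frac{\sigma\gamma}2tr\ge qG$. □

**Lemma 4.2** *If $x,x'\in C$ and $\|x-x'\|\le t\rho$, then*
$$\Gamma(x')\le(1+t)\Gamma(x)+\langle Ax,x'-x\rangle+\varepsilon^2 .$$

*Proof* Let $w\in C$ with $\|w-x'\|\le\rho$. The point $x+(w-x)/(1+t)$ is admissible in the definition of $\Gamma(x)$, so $\langle Ax,x-w\rangle\le(1+t)(\Gamma(x)-\varepsilon^2)$. Moreover,
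$$\langle Ax',x'-w\rangle\le\langle Ax,x'-x\rangle+\langle Ax,x-w\rangle+\rho\,\omega(t\rho),$$
and $\rho\,\omega(t\rho)\le(1+t)\varepsilon^2$ by (1). □

**Lemma 4.3** *Let $k=\lceil108/q\rceil$ and $J=\{m,\dots,m+k-1\}$. Suppose that the iterates of Algorithm 3.3 satisfy $\|r(x_j)\|\ge2\varepsilon$ for $j\in J$. Then*
$$\log\frac{\Gamma(x_{m+k})}{\Gamma(x_m)}\le18E_J-1,\qquad E_J:=\frac k{\rho^2}\sum_{j\in J}d_j^2+\frac{2\bar MR}{\varepsilon^2}S_J .$$

*Proof* Write $E=E_J$ and $t=\sqrt E+E$. Since $\varepsilon^2/\rho=\omega(\rho)\le\bar M$, the Cauchy–Schwarz inequality gives
$$\sum_{j\in J}\|x_{j+1}-x_j\|\le\sum_{j\in J}(d_j+2R\alpha_j)\le t\rho .$$
For $i,j\in J$, (1) gives
$$\|Ax_i-Ay_j\|\le\omega(t\rho)+\omega(\tau_j)\le\frac{\varepsilon^2}\rho\Big(2+t+\frac{\tau_j}\rho\Big).$$
By (2), $k\ge\varepsilon/(\sigma\delta)\ge\varepsilon^2/(\sigma\rho^2)$. Hence
$$\frac{\varepsilon^2}{\rho^2}\tau_jd_j\le\frac\sigma4\tau_j^2+\frac{\varepsilon^4}{\sigma\rho^4}d_j^2\le\frac{h_j}2+\frac{\varepsilon^2k}{\rho^2}d_j^2 .$$
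Together with Lemma 4.1, these estimates yield
$$\langle Ax_i,x_j-x_{j+1}\rangle\ge\frac{h_j}2-(2+t)\frac{\varepsilon^2}\rho d_j-\frac{\varepsilon^2k}{\rho^2}d_j^2-2\bar MR\alpha_j .$$
Summing over $j\ge i$ in $J$, we obtain
$$\langle Ax_i,x_i-x_{m+k}\rangle\ge\frac q2\sum_{j=i}^{m+k-1}\Gamma(x_j)-\varepsilon^2\big[(2+t)t+E\big].\tag{10}$$

**Case 1:** $E\le1/4$. Then $t\le3/4$ and the bracket is less than $3$. For $i=m$, the left side of (10) is at most $\Gamma(x_m)-\varepsilon^2$. Thus $\frac q2\sum_{j\in J}\Gamma(x_j)\le3\Gamma(x_m)$, and some $i\in J$ has $\Gamma(x_i)\le\Gamma(x_m)/18$. For this $i$, Lemma 4.2 and (10) give
$$\Gamma(x_{m+k})\le2\Gamma(x_i)+4\varepsilon^2\le6\Gamma(x_i)\le\Gamma(x_m)/3 .$$

**Case 2:** $E>1/4$. Then $E\le t\le3E$. Lemma 4.2 and (10) with $i=m$ give $\Gamma(x_{m+k})\le(2+t)^2\Gamma(x_m)$. Finally, $2\log(2+t)\le2+6E\le18E-1$. □

We can now prove the upper bounds. Part (b) is a routine estimate, included to match the lower bound in Section 5.

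**Theorem 4.4** *There is a constant $D\ge1$, depending only on $\sigma$ and $\gamma$, with the following property. Let Assumptions 3.1 and 3.2 hold, let $0<\varepsilon\le\min\{R,\omega(\varepsilon)\}$, and put $m=\lceil N/2\rceil$.*

(a) *If $s(\varepsilon)\ge DR\sqrt{a_m}$ and $M\delta\rho^2\le R\varepsilon^3$, then Algorithm 3.3 satisfies $\min_{n\le N}\|r(x_n)\|<2\varepsilon$.*

(b) *If $\delta(\varepsilon)\ge DR\sqrt{a_m}$, then Algorithm 3.4 satisfies $\min_{n\le N}\|r(x_n)\|<\varepsilon/\sigma$.*

*Proof* Let $I=\{m,\dots,N\}$. Then $|I|\ge m$, so $1+S_I\le a_m|I|$.

(a) Suppose that $\|r(x_n)\|\ge2\varepsilon$ on $I$. Apply Lemma 4.3 to $\lfloor|I|/k\rfloor$ consecutive blocks $J$ and sum. The logarithms telescope, so
$$\lfloor|I|/k\rfloor\le18\sum_JE_J+\log(1+\bar M\rho/\varepsilon^2).$$
By (9) and $\rho\le R$,
$$|I|\le\frac{18k^2R^2}{\rho^2}(1+S_I)+\frac{k\bar MR}{\varepsilon^2}(1+36S_I)+k .\tag{11}$$
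Here $k\le433\varepsilon/(\sigma\gamma\delta)$ and $k\le k^2R^2/\rho^2$. By (1) and (2), $\omega(R)\delta\rho^2\le R\varepsilon^3$. With the hypothesis on $M$, this gives $\bar MR/(\delta\varepsilon)\le2R^2/s^2$. Thus (11) implies
$$|I|\le D'\frac{R^2}{s^2}(1+S_I)\le\frac{D'}{D^2}|I|$$
for some $D'=D'(\sigma,\gamma)$. This is impossible when $D^2>D'$.

(b) Suppose that $\|r(x_n)\|\ge\varepsilon/\sigma$ on $I$. If $\lambda_n=1$, then $\|x_n-y_n\|\ge\delta$. Otherwise (8) gives $\|r_{\lambda_n/\gamma}(x_n)\|>\delta$, and hence $\|x_n-y_n\|\ge\gamma\delta$. By (9), $(1-\sigma^2)\gamma^2\delta^2\le R^2a_m$, which is impossible for large $D$. □

For comparison, we show that anchoring does accelerate Algorithm 3.4 when the step is frozen. The proof is the usual comparison with a Tikhonov regularization.

**Proposition 4.5** *Let Assumption 3.1 hold with $A$ monotone, and let $0<\varepsilon\le\min\{R,\omega(\varepsilon)\}$. In Algorithm 3.4, replace the search by $\lambda_n=\lambda:=\delta/(4\varepsilon)$. Take $\alpha_n=\beta/(1+\beta)$ with $\beta=\delta/(4R)$. Then $\min_{n\le N}\|r(x_n)\|<4\varepsilon$ whenever*
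$$N>1+\frac{5R}\delta\log\frac{2R}\delta.$$

*Proof* The mapping $\lambda A+\beta(\cdot-x_1)$ is continuous and strongly monotone, so its variational inequality on $C$ has a solution $z$ [12]. Testing that inequality with $x^*$ gives $\|x_1-z\|\le R$. Put $d=\|x_n-y_n\|$ and $d'=\|y_n-w_n\|$. By (1), $\lambda\|Ax_n-Ay_n\|\le(\delta+d)/4$. By monotonicity,
$$\lambda\langle Ay_n,y_n-z\rangle\ge\beta\langle x_1-z,y_n-z\rangle\ge\beta\langle x_1-z,w_n-z\rangle-\beta Rd'.$$
Substituting in (5) and using Young's inequality, we get
$$(1+\beta)^2\|x_{n+1}-z\|^2=\|w_n-z+\beta(x_1-z)\|^2\le\|x_n-z\|^2-\tfrac34d^2+\tfrac14\delta^2+3\beta^2R^2 .$$
If $\|r(x_n)\|\ge4\varepsilon$, then $d\ge\lambda\|r(x_n)\|\ge\delta$, and the right side is at most $\|x_n-z\|^2-\delta^2/4$. If this holds for all $n\le N$, then
$$\delta/2\le\|x_N-z\|\le(1+\beta)^{1-N}R.$$
Since $\log(1+\beta)\ge\delta/(5R)$, the claim follows. □

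## 5 Lower bounds and examples

On a rotation, the anchor normally helps because its contributions at different phases cancel. We make the linesearch take short steps where the anchor pulls outwards and much longer steps elsewhere. The cancellation then fails.

We identify $\mathbb R^2$ with $\mathbb C$ and put $c_0=10^{-4}$ and $\Lambda_0=10^6$. The next lemma isolates the mechanism. Its proof, and that of Lemma 5.5, use periodic correctors as in classical averaging theory [18].

**Lemma 5.1** *Let Assumption 3.2 hold, $0<a\le c_0$ and $1\le m\le N$. Let $Z_1=1$ and $Z_2,\dots,Z_{m+1}\in\mathbb C$. Suppose that, for each $n\le m$, we have $1/3\le|Z_n|\le2$ and*
$$Z_{n+1}=\alpha_n+(1-\alpha_n)Z_n'+e_n,\qquad Z_n'=\mu_ne^{i\varphi_n}Z_n,$$
*where $0\le\varphi_n\le c_0$, $\ 1\le\mu_n\le1+\varphi_n$, $\ |e_n|\le c_0(\alpha_n+1/N)$, and*
$$\varphi_n\le a\ \text{ if }\operatorname{Re}Z_n\ge0.3,\qquad\varphi_n\ge\Lambda_0a\ \text{ if }\operatorname{Re}Z_n\le0.2 .$$
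*Then $|Z_{m+1}|\ge1/3$. If $\alpha_m\ge10a$, then $Z_m$ and $Z_{m+1}$ lie within $1/2$ of $1$.*

*Proof* Note that $|Z_n'-Z_n|\le4\varphi_n$. The indices with $\alpha_n\ge10a$ form an initial interval. For such an index, $|Z_n-1|\le1/2$ implies $4\varphi_n\le0.4\alpha_n$, and hence
$$|Z_{n+1}-1|\le(1-\alpha_n)|Z_n-1|+0.41\alpha_n+c_0/N .$$
By induction, $|Z_{n+1}-1|\le0.41+c_0n/N<1/2$ for these $n\le m$. This settles the case $\alpha_m\ge10a$.

Otherwise, let $n_0\le m$ be the first index with $\alpha_{n_0}<10a$. Then $|Z_{n_0}|\ge1/2$. For $n_0\le n\le m$, we have $\alpha_n\le10^{-3}$ and $|Z_{n+1}-Z_n|<0.01$. Let $j$ be the last index in $[n_0,m]$ with $|Z_j|>0.4$. Then $|Z_{j+1}|\ge0.39$.

Let $\chi$ be the continuous $2\pi$-periodic function that has slope $1$ on $[0.3,2\pi-0.3]$, is affine on $[-0.3,0.3]$, and has maximum $0$. It is $10$-Lipschitz and $-6\le\chi\le0$. For $j<n\le m+1$, put
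$$\beta_n=\frac{4\alpha_n}{\Lambda_0a}\le4\cdot10^{-5},\qquad\Phi_n=|Z_n|+\beta_n\chi(\arg Z_n).$$

Fix $j<n\le m$ and let $\vartheta=\arg Z_n\in(-\pi,\pi]$. We have $1/3\le|Z_n|\le0.4$. Taking the component of $Z_{n+1}$ along $Z_n'$ gives
$$|Z_{n+1}|\ge|Z_n|+\alpha_n(\cos\vartheta-|Z_n|-0.001)-|e_n| .$$
The angle between $Z_{n+1}$ and $Z_n'$ is at most $5|Z_{n+1}-Z_n'|\le5(1.5\alpha_n+|e_n|)$. Since $\beta_{n+1}\le\beta_n$ and $\chi\le0$, it follows that
$$\Phi_{n+1}-\Phi_n\ge\underbrace{\alpha_n(\cos\vartheta-|Z_n|-0.004)}_{T_1}+\underbrace{\beta_n\big(\chi(\vartheta+\varphi_n)-\chi(\vartheta)\big)}_{T_2}-2|e_n| .$$
If $\operatorname{Re}Z_n<0.3$, then $\cos\vartheta<0.9$, so $|\vartheta|>0.45$ and $T_2=\beta_n\varphi_n$. There are therefore three cases.

- If $\operatorname{Re}Z_n\le0.2$, then $T_1\ge-1.5\alpha_n$ and $T_2\ge4\alpha_n$.
- If $0.2<\operatorname{Re}Z_n<0.3$, then $\cos\vartheta>0.5$, so $T_1\ge0.09\alpha_n$. Also $T_2\ge0$.
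- If $\operatorname{Re}Z_n\ge0.3$, then $T_1\ge0.09\alpha_n$ and $T_2\ge-10\beta_na=-4\cdot10^{-5}\alpha_n$.

In each case $\Phi_{n+1}-\Phi_n\ge-2c_0/N$. Hence
$$|Z_{m+1}|\ge\Phi_{m+1}\ge\Phi_{j+1}-2c_0>0.38 .\qquad\square$$

**Conventions for the examples.** Until Theorem 5.6, the numbers $\varepsilon,\delta,\rho,R$ are free parameters satisfying
$$0<\delta\le\rho\le\zeta\varepsilon,\qquad\varepsilon\le\zeta R .\tag{12}$$
We write $\iota=\delta/\varepsilon\le\zeta$. Constants in $O(\cdot)$ depend only on $\sigma$ and $\gamma$. The number $\zeta=\zeta(\sigma,\gamma)>0$ is chosen last and sufficiently small. We let $\omega_0$ be any modulus with
$$\omega_0(\delta)\ge\varepsilon,\qquad\omega_0(\rho)\ge\varepsilon^2/\rho .\tag{13}$$

Let $\psi_K$ be the projection of $\mathbb R$ onto $[-K,K]$. For $\Lambda\ge1$, fix a smooth $20$-Lipschitz function $p_\Lambda:\mathbb C\to[1/\Lambda,1]$ that equals $1/\Lambda$ for $\operatorname{Re}Z\le0.22$ and $1$ for $\operatorname{Re}Z\ge0.28$. The symbol $\Delta$ denotes the difference of a quantity between two points.

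The first example couples a slow rotation to a stiff coordinate whose stiffness depends on the phase.

**Example 5.2** Put
$$F_-=\frac{\sigma\gamma}{16},\qquad F_0=\frac4{1-\sigma},\qquad F_+=F_0+\frac{(F_0+2)^2}{F_-}+1,$$
$$K=F_++2,\qquad\Lambda=\frac{4\Lambda_0F_+}{\sigma\gamma}\Big(1+\frac2{F_-}\Big),\qquad K_1=100K^2\Lambda^3,\qquad p=p_\Lambda .$$
Write the points of $\mathbb C\times\mathbb R$ as $x=(RV,\delta\xi)$, and define
$$C=\{|V|\le2,\ |\delta\xi|\le R\},\qquad x_1=(R,\delta),$$
$$Ax=\varepsilon\big((K_1\delta/R-i)V,\ \psi_K(p(V)\xi)\big).$$

Along a segment parametrized by $[0,1]$, the derivative of $\psi_K(p(V)\xi)$ vanishes almost everywhere on $\{|p\xi|\ge K\}$. Elsewhere it equals $p\Delta\xi+\xi\dot p$, with $|\xi\dot p|\le20K\Lambda|\Delta V|$. Since $p\ge1/\Lambda$, integration gives
$$\Delta\psi_K\,\Delta\xi\ge-K_1|\Delta V|^2,\qquad|\Delta\psi_K|\le|\Delta\xi|+20K\Lambda|\Delta V| .\tag{14}$$
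Thus $A$ is globally Lipschitz. It is monotone because
$$\langle\Delta A,\Delta x\rangle=\varepsilon\delta\big(K_1|\Delta V|^2+\Delta\psi_K\Delta\xi\big)\ge0.$$
On $C$ we have $\|\Delta A\|\le(2K+8)\varepsilon\min\{1,\|\Delta x\|/\delta\}$. By (1) and (13), $A$ has modulus $(2K+8)\omega_0$ there. The point $x^*=0$ is a zero of $A$, and $\|x_1-x^*\|\le1.1R$.

**Lemma 5.3** *Let Assumption 3.2 hold and $\delta\le\zeta R\sqrt{a_N}$. On Example 5.2, Algorithm 3.4 satisfies $\|r(x_n)\|\ge\varepsilon/3$ for all $n\le N$, and no projection is active in these iterations.*

*Proof* Lemma 3.5 gives $|V_n|\le1.1$. We prove by induction that
$$|V_n|\ge1/3,\qquad p(V_n)\xi_n\in[F_-,F_+]\qquad(n\le N).\tag{15}$$

*One iteration.* Consider an iterate $x$ satisfying (15), and write $p=p(V)$ and $F=p\xi$. Since $\xi=O(1)$ and $A=O(\varepsilon)$ on $C$, no projection is active. In particular, $r(x)=Ax$ and
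$$1/3\le\|Ax\|/\varepsilon\le F+1.2 .$$
For a trial step $\lambda\le1$, put $\kappa=\lambda p/\iota$. The trial point $y$ has coordinates $V_y=V+O(\lambda\varepsilon/R)$ and $\xi_y=(1-\kappa)\xi$. By (14), the last component of $Ay/\varepsilon$ is $\psi_K((1-\kappa)F)+O(\zeta)$. Hence
$$\|Ax-Ay\|/\varepsilon=\min\{\kappa F,F+K\}+O(\zeta).$$
Test (7) reads $\|Ax-Ay\|\le\sigma\|Ax\|$. It holds if $\kappa F\le\sigma/4$, and it fails if $\kappa F>\sigma F+2$. In particular, it fails at $\lambda=1$. The accepted step therefore satisfies
$$\sigma\gamma/4\le\kappa F\le\sigma F+2 .\tag{16}$$
Thus $\kappa=O(1)$ and $|(1-\kappa)F|\le K$. The coordinates of $w=x-\lambda Ay$ satisfy
$$V_w=e^{i\varphi}V+O(\delta^2/R^2),\qquad\varphi=\frac{\kappa\delta}{pR},\tag{17}$$
$$p\,\xi_w=\widetilde F+O(\zeta),\qquad\widetilde F=(1-\kappa+\kappa^2)F .$$

By (16), $\widetilde F$ lies in a fixed compact subinterval of $(F_-,F_+)$:

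- If $F\le2F_-$, then $\kappa\ge2$ and $\widetilde F\ge3F_-$. Otherwise $\widetilde F\ge\frac34F\ge\frac32F_-$.
- If $F\le F_0$, then $\widetilde F\le F+(\kappa F)^2/F\le F_+-1$. Otherwise $\kappa\le(1+\sigma)/2$, and $\widetilde F=F-\kappa F(1-\kappa)\le F_+-\sigma\gamma(1-\sigma)/8$.

*Induction.* Condition (15) holds for $n=1$. Suppose that it holds for $n\le m<N$, and put $a=(1+2/F_-)\delta/R$. By (16), $\varphi_n\le a$ when $p(V_n)=1$, and $\varphi_n\ge\Lambda_0a$ when $p(V_n)=1/\Lambda$. The error in (17) is $O(\zeta^2a_N)$, and $a_N\le\alpha_n+1/N$. Hence Lemma 5.1 applies to $Z_n=V_n$ with $\mu_n=1$, and gives $|V_{m+1}|\ge1/3$.

If $\alpha_m\ge10a$, that lemma also gives $p(V_m)=p(V_{m+1})=1$. Then $p(V_{m+1})\xi_{m+1}$ is a convex combination of $1$ and $\widetilde F+O(\zeta)$. If $\alpha_m<10a$, then $\alpha_m=O(\zeta)$ and $V_{m+1}=V_m+O(\zeta)$, so $p(V_{m+1})\xi_{m+1}=\widetilde F+O(\zeta)$. In both cases (15) holds for $m+1$. □

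The second example adds a fast rotation in a disc of radius $\rho$. It contributes little to the residual but dominates the normal of the cutting hyperplane. This shortens each step by a factor of order $\rho/\varepsilon$. Both rotations must now be kept in resonance.

**Example 5.4** Put
$$b=\frac\sigma{1600},\qquad g_0=\frac{\gamma b}{100},\qquad Q=\frac{40}{3\gamma b},$$
$$\Lambda_2^2=22\Lambda_0Q,\qquad\Lambda_1^2=4\Lambda_0Q\Lambda_2^2,\qquad K=\frac{4\Lambda_1\Lambda_2}{g_0}.$$
Let $p_j=p_{\Lambda_j}$ and $g(U,V)=g_0p_1(U)p_2(V)\in[4/K,g_0]$. Write the points of $\mathbb C^2\times\mathbb R$ as $x=(\rho U,RV,\delta\xi)$, and define
$$C=\{|U|\le1,\ |V|\le2,\ -R\le\delta\xi\le0\},\qquad x_1=(\rho,R,0),$$
$$Ax=\Big(\frac{\varepsilon^2}\rho(\iota-ib)U,\ \ \varepsilon\Big(\frac\delta R-i\Big)V,\ \ \varepsilon\,\psi_K\big(\xi+g(U,V)\big)\Big).$$

We have $|\Delta g|^2\le|\Delta U|^2+|\Delta V|^2$. Since $\psi_K$ is firmly nonexpansive,
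$$\Delta\psi_K\Delta\xi\ge(\Delta\psi_K)^2-\Delta\psi_K\Delta g\ge-\tfrac14|\Delta g|^2 .$$
Hence
$$\langle\Delta A,\Delta x\rangle=\varepsilon\delta\big(|\Delta U|^2+|\Delta V|^2+\Delta\psi_K\Delta\xi\big)\ge0.$$
So $A$ is monotone, and it is globally Lipschitz. For points of $C$ at distance $t$, the three components of $\Delta A$ are bounded by
$$2(\varepsilon^2/\rho)\min\{1,t/\rho\},\qquad8\varepsilon\min\{1,t/\delta\},\qquad2K\varepsilon\min\{1,t/\delta\}.$$
Thus $A$ has modulus $(2K+10)\omega_0$ on $C$. The point $x^*=(0,0,-\delta g(0,0))\in C$ is a zero of $A$, and $\|x_1-x^*\|\le1.1R$.

**Lemma 5.5** *Let Assumption 3.2 hold and $s:=\delta\rho/\varepsilon\le\zeta R\sqrt{a_N}$. On Example 5.4, Algorithm 3.3 satisfies $\|r(x_n)\|\ge\varepsilon/3$ for all $n\le N$.*

*Proof* Again $|V_n|\le1.1$. We prove by induction that
$$\xi_n=0,\qquad|U_n|\ge1/3,\qquad|V_n|\ge1/3\qquad(n\le N).\tag{18}$$
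Consider an iterate $x$ satisfying (18), and write $g=g(U,V)$. Its residual is
$$r=\big(r_u,\ \varepsilon(\delta/R-i)V,\ \varepsilon g\big),\qquad|r_u|\le2\rho .$$
In particular, $\|r\|\ge\varepsilon/3$, so (18) proves the lemma.

*The linesearch.* For $\eta\in(0,1]$, the point $y=x-\eta r\in C$ satisfies
$$|U_y-U|\le2\eta,\qquad V_y=V+O(\eta\varepsilon/R),\qquad\xi_y=-\eta g/\iota .$$
Put $X=\eta g^2/\iota$. The three components contribute to $\varepsilon^{-2}\langle Ay,r\rangle$ as follows. The first contributes at most $3b$ in absolute value, the second contributes $|V|^2+O(\zeta)$, and the third is within $g_0^2$ of $-\min\{X,gK\}$. Also $\varepsilon^{-2}\|r\|^2=|V|^2+g^2+O(\zeta)$. Therefore
$$\Big|\varepsilon^{-2}\Big(\langle Ay,r\rangle-\frac\sigma2\|r\|^2\Big)-\Big(1-\frac\sigma2\Big)|V|^2+\min\{X,gK\}\Big|\le0.01 .$$
We have $1/18\le(1-\sigma/2)|V|^2\le1.21$ and $gK\ge4$. So (6) holds if $X\le1/25$ and fails if $X\ge2$. In particular, it fails at $\eta=1$. The accepted step satisfies
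$$\gamma/25\le\eta g^2/\iota\le2 .\tag{19}$$
Consequently $4\iota/b\le\eta=O(\iota)$, and
$$\xi_y+g(U_y,V_y)\le-\frac\gamma{25g_0}+g_0<0.$$
Thus the last component of $Ay$ is negative. Moreover, $h=\eta\langle Ay,r\rangle$ satisfies
$$\sigma\eta\varepsilon^2/18\le h\le2\eta\varepsilon^2 .\tag{20}$$

*The projection.* For $0\le\theta\le20\eta/b$, let
$$w(\theta)=P_C(x-tAy),\qquad t=\frac{\theta\rho^2}{b\varepsilon^2}.$$
Put $\beta=\rho^2/(b\varepsilon R)=O(\zeta)$ and $Y=(i-\iota/b)U_y$, so that $|Y-iU|\le3\eta$. With $\mathbb D$ the closed unit disc, the coordinates of $w(\theta)$ are
$$U(\theta)=P_{\mathbb D}(U+\theta Y),\qquad V(\theta)=V+\beta\theta(i-\delta/R)V_y,\qquad\xi(\theta)=0 .$$
Since $e^{i\theta}U\in\mathbb D$ and $P_{\mathbb D}$ is nonexpansive,
$$U(\theta)=e^{i\theta}U+O(\zeta\theta).\tag{21}$$
The first component contributes $b\varepsilon^2\langle Y,U(\theta)-U\rangle$ to $\langle Ay,x-w(\theta)\rangle$. The second contributes $O(\theta\rho^2)$, and the third contributes zero. Hence
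$$\langle Ay,x-w(\theta)\rangle=b\varepsilon^2\theta\big(|U|^2+O(\zeta)\big),$$
where the last factor lies in $[1/10,10/9]$. By (20) and continuity, the left side equals $h$ for some $\theta$ with
$$80\eta=\frac{\sigma\eta}{20b}\le\theta\le\frac{20\eta}b .\tag{22}$$
Fix this $\theta$. Then $w(\theta)$ lies on the cutting hyperplane and minimizes $\frac12\|\cdot-x\|^2+t\langle Ay,\cdot-y\rangle$ over $C$. It is therefore the projection required in Step 2.

We record three consequences. First, $|Y|^2\ge1/10$, so (22) gives
$$|U+\theta Y|^2-|U|^2\ge\theta(\theta/10-6\eta)\ge0,\qquad\text{hence}\qquad|U(\theta)|\ge|U| .\tag{23}$$
Second, (19) and (22) give
$$\theta_0\le\theta\,p_1(U)^2p_2(V)^2\le Q\theta_0,\qquad\theta_0:=3\gamma\iota/g_0^2 .\tag{24}$$
Third, $\beta\theta=O(\rho^2\delta/(\varepsilon^2R))$ and $V_y=V+O(\delta/R)$, so
$$V(\theta)=e^{i\beta\theta}V+O(s^2/R^2).\tag{25}$$

*The fast rotation.* Condition (18) holds for $n=1$. Suppose that it holds for $n\le m<N$. Then $\xi_{m+1}=0$. Write $U_n'=U(\theta_n)$ for the first coordinate of $w_n$, so that $U_{n+1}=\alpha_n+(1-\alpha_n)U_n'$. By (21) and (23),
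$$U_n'=\mu_ne^{i\varphi_n}U_n,\qquad\theta_n/2\le\varphi_n\le2\theta_n,\qquad1\le\mu_n\le1+\varphi_n .$$
Put $a=2Q\Lambda_2^2\theta_0$. By (24), $\varphi_n\le a$ when $p_1(U_n)=1$, and $\varphi_n\ge\Lambda_1^2\theta_0/2=\Lambda_0a$ when $p_1(U_n)=1/\Lambda_1$. Lemma 5.1 gives $|U_{m+1}|\ge1/3$.

*The slow rotation.* We remove the dependence of its speed on the phase of $U$. For $\varrho>0$, define
$$\bar p(\varrho)=\frac1{2\pi}\int_0^{2\pi}p_1(\varrho e^{i\tau})^2\,d\tau,\qquad f(\varrho e^{i\vartheta})=\int_0^\vartheta\Big(\frac{p_1(\varrho e^{i\tau})^2}{\bar p(\varrho)}-1\Big)d\tau .$$
The last integrand has mean zero, so $f$ is well defined and smooth on $\mathbb C\setminus\{0\}$. In particular, it is bounded and Lipschitz on the annulus $1/3\le|U|\le1$. On this annulus $1/10\le\bar p\le1$, because $p_1(\varrho e^{i\tau})=1$ for $|\tau|\le0.45$.

For $n\le m+1$, put $Z_n=e^{i\beta f(U_n)}V_n$. Then $Z_1=1$, $|Z_n|=|V_n|$ and $|Z_n-V_n|\le0.02$. Since $f(U_{n+1})-f(U_n')=O(\alpha_n)$, (25) gives, for $n\le m$,
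$$Z_{n+1}=\alpha_n+(1-\alpha_n)e^{i\widetilde\varphi_n}Z_n+O(\zeta\alpha_n+\zeta^2a_N),$$
where, by (21),
$$\widetilde\varphi_n=\beta\big(\theta_n+f(U_n')-f(U_n)\big)=\beta\theta_n\Big(\frac{p_1(U_n)^2}{\bar p(|U_n|)}+O(\zeta)\Big).$$
Using (24) and $p_1\ge1/\Lambda_1$, we obtain
$$\tfrac12\beta\theta_0\le\widetilde\varphi_n\,p_2(V_n)^2\le11Q\beta\theta_0 .$$
Now $\operatorname{Re}Z_n\ge0.3$ implies $p_2(V_n)=1$, and $\operatorname{Re}Z_n\le0.2$ implies $p_2(V_n)=1/\Lambda_2$. By the choice of $\Lambda_2$, Lemma 5.1 applies with $a=11Q\beta\theta_0$. It gives $|V_{m+1}|\ge1/3$, which completes the induction. □

Rescaling the two examples gives our main result.

**Theorem 5.6** *There is $c\in(0,1)$, depending only on $\sigma$ and $\gamma$, with the following property. Let $\omega$ be a modulus, $R>0$ and $0<\varepsilon\le c\min\{R,\omega(\varepsilon)\}$.*

(a) *There is a problem in $\mathbb R^5$ on which Algorithm 3.3 satisfies $\min_{n\le N}\|r(x_n)\|\ge c\varepsilon$ for all nonincreasing $\{\alpha_n\}\subset[0,1]$ and all $N$ with $s(\varepsilon)\le cR\sqrt{a_N}$.*

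(b) *There is a problem in $\mathbb R^3$ on which the same holds for Algorithm 3.4, with $\delta(\varepsilon)$ in place of $s(\varepsilon)$.*

*Both problems satisfy Assumption 3.1 with $M=0$. In both, $C$ is compact and $A$ is monotone and Lipschitz on the whole space.*

*Proof* Let $K_0=2K+10$, where $K$ is the larger of the constants in the two examples. Use the examples with the parameters $(\varepsilon/K_0,\delta(\varepsilon),\rho(\varepsilon),R/2)$ and with $\omega_0=\omega/K_0$. Then (13) holds, so both operators have modulus $\omega$ on $C$. The initial distance to $x^*$ is at most $0.55R$. By (2), $\delta\le\rho\le\sqrt c\,\varepsilon$. For small $c$, this gives (12), and the remaining hypotheses of Lemmas 5.3 and 5.5 follow from the conditions on $N$. The residuals are then at least $\varepsilon/(3K_0)\ge c\varepsilon$. □

Let $W_N^{\rm seg}$ and $W_N^{\rm arc}$ be the suprema of $\min_{n\le N}\|r(x_n)\|$ for Algorithms 3.3 and 3.4, over all problems satisfying Assumption 3.1 with given $\omega$, $R$ and $M$. Put $L_\omega=\lim_{t\downarrow0}\omega(t)/t\in(0,\infty]$.

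**Corollary 5.7** *There are $c_1,D_1,L_*>0$, depending only on $\sigma$ and $\gamma$, such that the following holds. Suppose that $L_\omega>L_*$ and $M<RL_\omega^2$, both of which are automatic if $L_\omega=\infty$. Let Assumption 3.2 hold with $\alpha_n\to0$. Then, for all sufficiently large $N$,*
$$c_1\,\widehat\omega\big(R\sqrt{a_N}\big)\le W_N^{\rm seg}\le D_1\,\widehat\omega\big(R\sqrt{a_{\lceil N/2\rceil}}\big),$$
$$c_1\,\omega\big(R\sqrt{a_N}\big)\le W_N^{\rm arc}\le D_1\,\omega\big(R\sqrt{a_{\lceil N/2\rceil}}\big).$$
*The upper and lower bounds have the same order whenever $\alpha_{\lceil N/2\rceil}=O(a_N)$. This includes $\alpha_n=\alpha(n+1)^{-p}$ with $\alpha\in(0,1]$ and $p>0$.*

*Proof* Take $L_*=1/c$. For the lower bounds, apply Theorem 5.6 with $\varepsilon=\widehat\omega(cR\sqrt{a_N})$ and $\varepsilon=\omega(cR\sqrt{a_N})$, respectively. For the upper bounds, apply Theorem 4.4 with the same two functions evaluated at $DR\sqrt{a_{\lceil N/2\rceil}}$.

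All these values of $\varepsilon$ tend to zero. The side conditions hold for large $N$, since
$$\frac{\omega(\varepsilon)}\varepsilon\to L_\omega,\qquad\frac{\varepsilon^3}{\delta\rho^2}=\frac{\omega(\delta)}\delta\,\frac{\omega(\rho)}\rho\to L_\omega^2 .$$
Finally, (1) and Lemma 2.3 move constant factors outside $\omega$ and $\widehat\omega$. □

**Remark 5.8**

(a) Together with (3), Corollary 5.7 gives the exact orders listed in Section 1. Since $a_N\ge1/N$, no nonincreasing weights give a better order than $1/(n+1)$. The problems in Theorem 5.6 do not depend on the weights, so this also covers weights chosen adaptively or at random, provided they are nonincreasing.

(b) The examples satisfy all hypotheses of [23, Assumption 3.1], including sequential weak continuity. The orders are therefore unchanged if one restricts to that class, or even to monotone problems of dimension at most five.

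(c) No projection is active in Lemma 5.3. On Example 5.2, the subgradient extragradient step [3] and Tseng's step [22] thus both equal $x_n-\lambda_nAy_n$. Hence Theorem 5.6(b) also holds for their anchored versions with rule (7). This includes the Armijo version of the method of Kraikaew and Saejung [14].

## 6 Final remarks

The residual bound implicit in [23] can be improved by a power of $N$ for Hölder operators, and Corollary 5.7 shows where the improvement ends. On Hölder classes with $\nu<1$, the segment search is polynomially slower than the arc search. For Lipschitz operators with large $L$, its worst-case residual is larger by a factor of order $\sqrt L$. Neither search attains the accelerated order of Proposition 4.5.

The lower bounds are worst-case statements. The problem depends on the target accuracy, and we have not optimized the constants. The construction needs a steep modulus in order to trigger backtracking. It also uses that the search restarts at every iteration and that the weights never increase. We make no claim about searches that only decrease the step, or about weights that rise and fall with it. Whether such weights can accelerate Algorithm 3.3 on general feasible sets is left open.
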